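# Self-Certifying Noisy Gradient Descent: A Dimension-Free Convergence Test and Private Confidence Intervals for Every Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that noisy gradient descent on a convex function can certify its own convergence. Start two runs from the same point, one $T$ steps after the other, and give them the same noise while they overlap. Divide the root-mean-square distance between their endpoints by the noise that one coordinate accumulates in $T$ steps. This ratio, times $2\sqrt e$, bounds the total variation distance to stationarity. The bound involves no dimension, curvature, or distance to the optimum.

For small steps the resulting test is nearly tight. It measures the mixing time of the Langevin diffusion for any smooth log-concave target on $\mathbb R^p$ to within a factor $O(\log p)$. This gives a sampler that needs no prior bound on the mixing time.

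The test is also cheap to make differentially private. We use it to turn the iterate-based confidence intervals of Brown et al. (2024) into intervals that are valid on every data set, under any amount of clipping. Two lower bounds show that a few iterates alone cannot give such a guarantee, and that covering the minimizer of a general convex loss costs a factor of about $\sqrt p$ in length.

## 1 INTRODUCTION

A differentially private estimate is hard to use without a statement of how far the privacy mechanism has moved it. For private gradient descent (DP-GD), Brown et al. (2024) proposed reading this uncertainty from the spread of the iterates. They proved that the resulting intervals are valid for well-conditioned least squares when no gradient is clipped and the run is long enough. Under clipping, they suggested that the intervals describe a Huberized objective.

An analyst who cannot inspect the data cannot check these hypotheses. A single nearly flat direction can leave every run in the same wrong place, and the interval is then both short and incorrect. This is the burn-in problem of Markov chain Monte Carlo. DP-GD is the unadjusted Langevin algorithm, whose convergence guarantees take as input a bound on a quantity such as the diameter or the Poincaré constant. The diagnostics used in practice need no such input, but they do not prove convergence.

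In this paper, we solve the burn-in problem for convex objectives. We find one observable scalar that bounds the distance to stationarity with an absolute constant. For small steps, this scalar becomes small soon after the chain has actually mixed. Its sensitivity to one record is also low enough to release it privately with no dimension-dependent overhead.

### 1.1 Our Results

**A Certificate of Convergence.** Let $F:\mathbb R^p\to\mathbb R^p$ be nonexpansive (1-Lipschitz), and consider
$$\theta_t=F(\theta_{t-1})+s\,\mathbf z_t,\qquad \mathbf z_t\sim\mathcal N(0,\mathbb I).\tag{1}$$
Gradient steps on a smooth convex function have this form, as do proximal steps on a nonsmooth one. Write $\mu_t$ for the law of $\theta_t$.

**Definition 1.1 (Lag Distance).** Run (1) from $\theta_0$ for $2T$ steps. Run it again from $\theta_0$ for $T$ steps with the noise $\mathbf z_{T+1},\dots,\mathbf z_{2T}$, ending at $\theta'_T$. Set
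$$D=\frac{\|\theta_{2T}-\theta'_T\|}{s\sqrt T},\qquad a(T)=(\mathbf E D^2)^{1/2}.$$

**Theorem 1.2 (Informal).** *Every stationary law $\pi$ satisfies*
$$\mathrm{TV}(\mu_{2T},\pi)\le 2\sqrt e\;a(T).$$
*If $a(T)\le0.07$, then a unique stationary law exists and $\mathrm{TV}(\mu_t,\pi)\le Ce^{-ct/T}$ for absolute constants $C,c>0$.*

The normalization is right up to a constant: a random walk on the line has $a(T)=1$ and no stationary law. The noise is essential, since noiseless gradient descent can move arbitrarily slowly while arbitrarily far from its limit.

**Measuring the Mixing Time.** Let $f$ be convex and smooth, and let $t_{\rm mix}$ be the mixing time from $\theta_0$ of the Langevin diffusion for $e^{-f}$. We take a small step size $\eta$ and double $T$ until an estimate of $a(T)$ is small. With high probability the final value $\hat T$ satisfies
$$\tfrac12\,t_{\rm mix}\le\eta\hat T\le C\,t_{\rm mix}\log(2p)$$
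(Theorem 2.7). Apart from gradients, the procedure uses only the smoothness constant of $f$.

**Confidence Intervals for Every Data Set.** At confidence level $1-\alpha$, releasing the test costs as much privacy as $O(\log(1/\alpha))$ runs of DP-GD. If the test accepts, the range of $O(\log(1/\alpha))$ further runs covers the stationary median of a chosen coordinate (Theorem 3.2). This holds for every data set and every smooth, Lipschitz, convex loss, including clipped least squares.

In the Gaussian model of Brown et al., the test accepts with $n=\tilde O(p)$ records. The interval then covers the least-squares coefficient and has the same length as theirs, up to constant and logarithmic factors (Corollary 3.4). A variant that is about $\sqrt p$ times longer covers the empirical minimizer on every data set.

**Lower Bounds.** No rule that sees only $p^{1/4}/10$ iterates of independent runs can be both valid and informative, even for quadratics (Theorem 4.1). For general convex losses, every private algorithm making polynomially many oracle queries must pay the factor $\sqrt p$ to cover the minimizer, up to logarithms (Theorem 4.2).

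### 1.2 Techniques

Measure lengths in units of $s\sqrt T$. Let $h(y)$ be the expected distance after $T$ steps between runs from $y$ and from $\theta_0$ that share their noise. A small lag distance says that $h$ is small where the chain has been. The difficulty is to rule out stationary mass in places it has never visited.

We show that $h$ is a Lyapunov function on all of $\mathbb R^p$. After $T$ steps, move the run from $y$ up to one unit toward the run from $\theta_0$. Since the dynamics are nonexpansive, the remaining distance cannot grow. The unit of distance that we removed can be absorbed into the next $T$ noise vectors, by the argument behind privacy amplification by iteration. This change of measure multiplies a quantity of order $a(T)$ by a constant. Hence $h$ drifts downward wherever the two runs tend to end apart. Its drift averages to zero under a stationary law, so such points have little stationary mass.

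For privacy, changing one record moves a run by at most $2\eta\gamma/n$ per step, where $\gamma$ is the clipping threshold. In units of $s\sqrt T$, the total movement is proportional to the square root of the privacy cost of one run. The dimension does not appear.

### 1.3 Limitations and Future Work

Theorem 1.2 holds for every stable step size, but we prove near-tightness only for steps of order $1/(Lp)$ or smaller, where $L$ is the smoothness constant. We do not remove the factor $\log p$.

The constant $2\sqrt e$ is small. The constants in our estimator of $a(T)$ and in the exponential bound are very large, and we report no experiments. The first inequality of Theorem 1.2 also holds with independently sampled minibatches, but we do not analyze the test in that case.

Our short intervals concern the stationary median, which can differ from the minimizer under heavy clipping. Theorem 4.2 concerns black-box convex losses and leaves room for methods tailored to regression. We do not treat population parameters.

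### 1.4 Related Work

**Private Confidence Intervals.** Brown et al. (2024) is our starting point. Shejwalkar et al. (2022) earlier used checkpoints to estimate uncertainty. Avella-Medina et al. (2023) and Chen et al. (2026) give asymptotic inference under regularity conditions. Asi et al. (2025) privately certify the local stability of certain smooth estimators, using the structure of the loss. We borrow min–max intervals from Kuchibhotla et al. (2024) and the stability of nonexpansive iterations from Hardt et al. (2016).

**Convergence Diagnostics.** Diagnostics such as that of Gelman and Rubin (1992) can accept an unmixed chain. Without structure, certifying convergence is computationally hard (Bhatnagar et al., 2011), and no finite checklist of diagnostics achieves it (Matsui Smola, 2026). Empirical bounds for finite chains have costs that grow with the state space (Hsu et al., 2019).

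The closest work uses couplings, and the lagged pair of runs comes from this literature. Propp and Wilson (1996) require runs from *all* starting points to coalesce. Johnson (1996) and Sixta et al. (2023) compare runs that share their noise. Their bounds contain a density ratio between the target and an initial law, which must be bounded separately and can be exponential in $p$. Biswas et al. (2019) bound the distance to stationarity by an expectation involving the meeting time of lagged chains. That variable is unbounded, so finitely many simulations give no confidence bound without prior control of its tail. We show that, under convexity, one finite window is enough.

**Nonnegative Curvature.** Our change of measure is the Harnack inequality of Wang (1997), in the discrete form of Feldman et al. (2018). Altschuler and Talwar (2023) used the latter to bound mixing times in terms of a known diameter. Two results are close in spirit to ours. Milman (2011) derives a spectral gap from weak concentration of a log-concave *target*. Münch and Salez (2022) show that reversible, transitive, nonnegatively curved chains move at least diffusively until they mix.

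## 2 Certifying Noisy Gradient Descent

**Notation.** The letters $C,c$ denote positive absolute constants. For fixed $T$, let $G$ be the random map that performs $T$ steps of (1). Let $K$ be its kernel, so $Ku(x)=\mathbf E\,u(Gx)$, and put $r=s\sqrt T$. With independent copies $G_1,G_2$, we have $D=\|G_2G_1\theta_0-G_2\theta_0\|/r$.

All proofs are in Appendix B.

### 2.1 Algorithm

Algorithm 1 estimates the lag distance. The noise $\zeta$ is needed only for privacy.

> **Algorithm 1: Lag Test** $(T,\alpha)$
>
> 1. Set $m=\lceil3\cdot10^5\log(4/\alpha)\rceil$ and $\nu^2=10^{-4}/(2\log(4/\alpha))$.
> 2. Simulate independent copies $D_1,\dots,D_m$ of $D$.
> 3. Set $\tilde a=\big(\frac1m\sum_iD_i^2\big)^{1/2}+\zeta$, where $\zeta\sim\mathcal N(0,\nu^2)$.
> 4. Accept if $\tilde a\le0.05$.

**Lemma 2.1.** *With probability at least $1-\alpha$, we have $|\tilde a-a(T)|\le0.02$. On this event the test accepts if $a(T)\le0.03$ and rejects if $a(T)>0.07$.*

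### 2.2 A Small Lag Distance Implies Convergence

We use three known properties of the iteration.

**Lemma 2.2.**

1. *The map $x\mapsto Gx$ is nonexpansive for every value of the noise.*
2. *For all $x,x'$, we have $1+\chi^2\big(K(x',\cdot)\,\|\,K(x,\cdot)\big)\le\exp(\|x-x'\|^2/r^2)$.*
3. *For fixed $x$, the point $Gx$ is an $r$-Lipschitz function of $(\mathbf z_1,\dots,\mathbf z_T)$.*

Define
$$\Delta(y)=\|Gy-G\theta_0\|/r,\qquad h(y)=\mathbf E\,\Delta(y),\qquad\psi(y)=\mathbf E\min\{\Delta(y),1\}.$$
The next lemma is the core of the paper. It turns information about runs from $\theta_0$ into a drift condition at every point.

**Lemma 2.3 (Drift).** *For every $y\in\mathbb R^p$,*
$$K^2h(y)\le h(y)-\psi(y)+2\sqrt e\;a(T).$$

**Theorem 2.4 (Main Convergence Claim).** *Fix a nonexpansive $F$, a noise level $s>0$, a point $\theta_0$, and $T\ge1$.*

*(a) Every stationary law $\pi$ of (1) satisfies $\mathrm{TV}(\mu_{2T},\pi)\le2\sqrt e\,a(T)$.*

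*(b) If $a(T)\le0.07$, then (1) has a unique stationary law $\pi$, and for all $t\ge T$,*
$$\mathrm{TV}(\mu_t,\pi)+W_1(\mu_t,\pi)/r\le Ce^{-ct/T}.$$

Here $W_1$ is the Wasserstein distance. Part (a) uses only properties 1 and 2 of Lemma 2.2, so it holds for any random map with those properties.

### 2.3 Measuring the Mixing Time

Let $f$ be convex and $L$-smooth with $\int e^{-f}<\infty$, and let $\pi_f\propto e^{-f}$. In this subsection $F=\mathrm{id}-\eta\nabla f$ and $s^2=2\eta$. Then (1) discretizes the diffusion
$$dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0=\theta_0.$$
Write $\nu_t$ for the law of $X_t$, and set
$$t_{\rm mix}=\inf\{t:\mathrm{TV}(\nu_t,\pi_f)\le1/4\},\qquad\Lambda=Lp+\|\nabla f(\theta_0)\|^2.$$
Let $a^\circ(t)$ be the lag distance of the diffusion, defined with its time-$t$ flow in place of $G$ and with $r=\sqrt{2t}$.

**Lemma 2.5 (Discretization).** *Suppose $\eta\Lambda\le3/4$, and drive both processes with the same Brownian motion. Then $\mathbf E\|X_{\eta N}-\theta_N\|^2\le\eta^2\Lambda N$ for all $N$. Consequently $|a(T)-a^\circ(\eta T)|\le2\sqrt{\eta\Lambda}$.*

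**Lemma 2.6 (Mixing Is Detected).** *If $t\ge Ct_{\rm mix}\log(2p)$, then $a^\circ(t)\le0.028$. Moreover, the spectral gap $\omega$ of $\pi_f$ satisfies $c/t_{\rm mix}\le\omega\le L$.*

**Theorem 2.7 (Stopping Rule).** *Let $\eta\le10^{-6}/\Lambda$. For $i=1,2,\dots$, run Algorithm 1 with parameters $(2^i,\alpha/(2i^2))$. Let $\hat T$ be the first accepted value of $2^i$. With probability at least $1-\alpha$,*
$$\tfrac12\,t_{\rm mix}\le\eta\hat T\le C\,t_{\rm mix}\log(2p).$$
*The procedure evaluates $O\big(\hat T(\log(2/\alpha)+\log\log(4\hat T))\big)$ gradients.*

*For $\varepsilon\in(0,1)$, take $\eta=10^{-6}\varepsilon^2/\Lambda$ and $\alpha=\varepsilon/2$. Then the endpoint of a fresh run of $\lceil C\hat T\log(2/\varepsilon)\rceil$ steps has law within $\varepsilon$ of $\pi_f$ in total variation.*

The sampler therefore uses $\tilde O(\Lambda t_{\rm mix}/\varepsilon^2)$ gradients with high probability, without knowing $t_{\rm mix}$. The rule also certifies $\omega\ge c/(\eta\hat T)$. This bound can be passed to any sampler whose guarantee requires a Poincaré constant.

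## 3 Constructing Confidence Intervals

Let $f_S$ be the average of $n$ losses, one for each record of a data set $S$. Each loss is convex, $L$-smooth, and $\gamma$-Lipschitz. DP-GD with step size $\eta\le1/L$ and noise scale $\lambda$ is (1) with $F=\mathrm{id}-\eta\nabla f_S$ and $s=\eta\lambda$.

Clipped least squares is a special case. Its clipped gradients are the gradients of Huber losses with thresholds $\gamma/\|\mathbf x_i\|$ (Song et al., 2020). These are $L$-smooth when $\|\mathbf x_i\|^2\le L$, which we enforce by rescaling any longer row.

Define the temperature $\tau$ and the zCDP cost $\rho_T$ of a $T$-step run by
$$\tau=\frac{\eta\lambda^2}2,\qquad\rho_T=\frac{2T\gamma^2}{n^2\lambda^2}=\frac{\eta T\gamma^2}{n^2\tau}.$$
Shrinking $\eta$ while holding $\eta T$ and $\tau$ fixed does not change the privacy cost.

### 3.1 Methods for Confidence Intervals

> **Algorithm 2: Certified Interval** for coordinate $j$
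>
> 1. Run Algorithm 1 with $(T,\alpha)$, keeping its trajectories secret. If it rejects, abstain by returning $\mathbb R$.
> 2. Set $k=\lceil4\log(2/\alpha)\rceil$. Perform $k$ fresh independent runs of $2T$ steps, with endpoints $\theta^{(1)},\dots,\theta^{(k)}$.
> 3. Return $[\min_i\theta^{(i)}_j,\ \max_i\theta^{(i)}_j]$.

**Tilted Interval.** Fix $b>0$. Let $U$ be the upper endpoint from Algorithm 2 on the objective $f_S(\theta)-b\theta_j$. Let $U'$ be the lower endpoint from Algorithm 2 on $f_S(\theta)+b\theta_j$. Return
$$[\,U'-8\tau p/b,\ \ U+8\tau p/b\,].$$

**Lemma 3.1 (Privacy).** *Algorithm 2 is $\rho$-zCDP for $\rho=(m+2k)\rho_T=O(\rho_T\log(2/\alpha))$. The tilted interval is $2\rho$-zCDP.*

### 3.2 Formal Guarantees

**Theorem 3.2 (Coverage).** *Fix any data set $S$ and any $\theta_0$, $T$, $\lambda>0$, and $\eta\le1/L$.*

*(a) With probability at least $1-\alpha$, either Algorithm 2 abstains, or DP-GD has a unique stationary law and the interval contains the median of its $j$-th coordinate.*

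*(b) With probability at least $1-2\alpha$, the tilted interval contains the $j$-th coordinate of every minimizer of $f_S$.*

A poor choice of hyperparameters can cause abstention or a long interval, but it cannot invalidate the guarantee. The next result says when the algorithm answers.

**Theorem 3.3 (Acceptance and Length).**

*(a) Suppose $\int e^{-f_S/\tau}<\infty$, and let $t_{\rm mix}$ be the mixing time from $\theta_0$ of $dX=-\nabla f_S\,dt+\sqrt{2\tau}\,dB$. If $\eta(Lp+\gamma^2/\tau)\le10^{-6}$ and $\eta T\ge Ct_{\rm mix}\log(2p)$, then Algorithm 2 abstains with probability at most $\alpha$.*

*(b) Let $q$ be a quadratic with minimizer $\hat\theta$ and Hessian $\Sigma$, where $\lambda_{\min}\mathbb I\preceq\Sigma\preceq L\mathbb I$. Suppose that when Algorithm 2 is run on $q$, we have $\nabla q=\nabla f_S$ at every visited point with probability at least $1-\beta$. If*
$$\eta T\lambda_{\min}\ge\log\!\big(34(\sqrt p+\|\theta_0-\hat\theta\|/r)\big),$$
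*then with probability at least $1-3\alpha-\beta$, the interval computed from $S$ contains $\hat\theta_j$ and has length at most*
$$4\sqrt{\tau(\Sigma^{-1})_{jj}\log(2k/\alpha)}.$$

For least squares, the hypothesis on gradients in (b) holds when nothing is clipped. Taking $\eta T=\tilde\Theta(1/\lambda_{\min})$ gives length
$$\tilde O\!\left(\frac{\gamma}{\lambda_{\min}\,n\sqrt\rho}\right).\tag{2}$$
If (b) applies to both tilted objectives, their minimizers have $j$-th coordinates $\hat\theta_j\pm b(\Sigma^{-1})_{jj}$. With $b=\sqrt{\tau p\lambda_{\min}}$, the tilted interval then satisfies (2) with an extra factor $\sqrt p$.

**Corollary 3.4.** *Let $\mathbf x_i\sim\mathcal N(0,\mathbb I)$ and $y_i=\langle\mathbf x_i,\theta^*\rangle+\xi_i$, with $\|\theta^*\|\le1$ and independent $\xi_i\sim\mathcal N(0,\sigma^2)$. Let $\rho\le1$ and $n=\tilde\Omega(p/\sqrt\rho)$. Take $\theta_0=0$ and suitable $L=1/\eta=\tilde\Theta(p)$, $\eta T=\tilde\Theta(1)$, and $\gamma=\tilde\Theta((1+\sigma)\sqrt p)$. With probability $1-O(\alpha)$, Algorithm 2 returns an interval of length $\tilde O\big((1+\sigma)\sqrt p/(n\sqrt\rho)\big)$ that contains the $j$-th least-squares coefficient.*

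## 4 Lower Bounds

### 4.1 Iterates Alone Are Not Enough

The constructions of Brown et al. only post-process iterates. On $f(\theta)=\|\theta\|^2/2$ with $\theta_0=0$ and a constant step size, our test accepts at $T=O(\log p)$. No post-processing rule can match this.

**Theorem 4.1.** *Fix $\eta\in(0,1]$, $s>0$, and $\theta_0=0$. A rule sees $N\le p^{1/4}/10$ iterates in total, from independent unclipped runs of fixed lengths, and returns an interval. Suppose it covers the first coordinate of the minimizer with probability at least $0.9$ for every quadratic with $0\prec\nabla^2f\preceq\mathbb I$. Then on $f(\theta)=\|\theta\|^2/2$ its interval is unbounded with probability at least $0.8$.*

### 4.2 The Cost of Covering the Minimizer

Let $S_0$ consist of $n$ copies of the loss
$$\ell_0(\theta)=\max_{\|u\|\le\gamma}\big\{\langle u,\theta\rangle-\|u\|^2/2\big\},$$
which equals $\|\theta\|^2/2$ when $\|\theta\|\le\gamma$.

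**Theorem 4.2.** *Let $n^{-2}\le\rho\le1/64$ and $2\le Q\le e^{cp}$. Consider a $\rho$-zCDP algorithm for convex, $2$-smooth, $\gamma$-Lipschitz losses that makes at most $Q$ value and gradient queries to them. Suppose that, whenever $f_S$ has a unique minimizer, the returned interval covers its first coordinate with probability at least $0.9$. Then on $S_0$, with probability at least $0.6$, the interval has length at least*
$$\frac{c\,\gamma}{n\sqrt\rho}\sqrt{\frac p{\log Q}}.$$

When $n\sqrt\rho=\tilde\Omega(\sqrt p)$, our runs on $S_0$ from $\theta_0=0$ stay in the quadratic region with high probability. The tilted interval then matches this bound up to logarithms, while the interval for the stationary median is about $\sqrt p$ times shorter.

## References

- Altschuler, J. and Talwar, K. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. *COLT*, 2023.
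- Asi, H., Duchi, J., and Talwar, K. On privately estimating a single parameter. Preprint, 2025.
- Avella-Medina, M., Bradshaw, C., and Loh, P.-L. Differentially private inference via noisy optimization. *Ann. Statist.*, 2023.
- Bhatnagar, N., Bogdanov, A., and Mossel, E. The computational complexity of estimating MCMC convergence time. *RANDOM*, 2011.
- Biswas, N., Jacob, P., and Vanetti, P. Estimating convergence of Markov chains with L-lag couplings. *NeurIPS*, 2019.
- Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. Approximation of diameters: randomization doesn't help. *FOCS*, 1998.
- Brown, G., Dvijotham, K., Evans, G., Liu, D., Smith, A., and Thakurta, A. Private gradient descent for linear regression: tighter error bounds and instance-specific uncertainty estimation. *ICML*, 2024.
- Bun, M. and Steinke, T. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
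- Chen, Y.-W., Cho, Y. H., and Awan, J. Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389, 2026.
- Durmus, A., Majewski, S., and Miasojedow, B. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019. Numbering follows arXiv:1802.09188.
- Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. Privacy amplification by iteration. *FOCS*, 2018.
- Gelman, A. and Rubin, D. Inference from iterative simulation using multiple sequences. *Statist. Sci.*, 1992.
- Guerini, P. and Savo, A. Eigenvalue and gap estimates for the Laplacian acting on $p$-forms. *Trans. AMS*, 2004.
- Hairer, M. and Mattingly, J. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
- Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
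- Helffer, B. and Sjöstrand, J. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 1994.
- Hsu, D., Kontorovich, A., Levin, D., Peres, Y., Szepesvári, C., and Wolfer, G. Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.*, 2019.
- Johnson, V. Studying convergence of Markov chain Monte Carlo algorithms using coupled sample paths. *JASA*, 1996.
- Kuchibhotla, A., Balakrishnan, S., and Wasserman, L. The HulC: confidence regions from convex hulls. *JRSS B*, 2024.
- Matsui Smola, D. MCMC can see can't see. arXiv:2610.20020, 2026.
- Milman, E. Isoperimetric bounds on convex manifolds. *Contemp. Math.* 545, 2011.
- Münch, F. and Salez, J. Mixing time and expansion of non-negatively curved Markov chains. arXiv:2206.08294, 2022.
- Propp, J. and Wilson, D. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algorithms*, 1996.
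- Shejwalkar, V., Ganesh, A., Mathews, R., Thakkar, O., and Thakurta, A. Recycling scraps: improving private learning by leveraging intermediate checkpoints. Preprint, 2022.
- Sixta, S., Rosenthal, J., and Brown, A. Estimating MCMC convergence rates using common random number simulations. arXiv:2309.15735, 2023 (revised 2026).
- Song, S., Thakkar, O., and Thakurta, A. Characterizing private clipped gradient descent on convex generalized linear problems. Preprint, 2020.
- Wang, F.-Y. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Relat. Fields*, 1997.

## A Preliminaries

### A.1 Differential Privacy

A mechanism is $\rho$-zCDP if, for every order $\kappa>1$, its output laws on data sets differing in one record have Rényi divergence at most $\kappa\rho$.

**Claim A.1 (Bun and Steinke, 2016).** Adding $\mathcal N(0,\nu^2\mathbb I)$ to a statistic of $\ell_2$-sensitivity $B$ is $B^2/(2\nu^2)$-zCDP. The parameters add under adaptive composition, and a data-independent mixture of $\rho$-zCDP mechanisms is $\rho$-zCDP. On data sets differing in $k$ records, the output laws have KL divergence at most $k^2\rho$.

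### A.2 Concentration and Ergodicity

**Claim A.2 (Gaussian Concentration).** If $Y$ is a $B$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}Y\le B^2$ and $\mathbf Ee^{\kappa(Y-\mathbf EY)}\le e^{\kappa^2B^2/2}$ for all real $\kappa$.

**Claim A.3.** Suppose $1+\chi^2(P'\|P)\le e^{d^2}$. Then
$$\mathbf E_{P'}g\le e^{d^2/2}(\mathbf E_Pg^2)^{1/2},\qquad\mathrm{TV}(P,P')\le\min\{d,\ 1-e^{-d^2}/2\}.$$
The first bound is Cauchy–Schwarz. The second follows from $\mathrm{KL}\le d^2$ and the Pinsker and Bretagnolle–Huber inequalities.

**Claim A.4 (Harris's Theorem).** Let $R$ be a Markov kernel, and let $V\ge1$ satisfy $RV\le qV+B$ with $q<1$. Put $M=4B/(1-q)$. Suppose $\mathrm{TV}(R(x,\cdot),R(y,\cdot))\le1-\delta$ whenever $V(x)+V(y)\le M$. Then $R$ has a unique stationary law $\pi$, with $\pi(V)\le B/(1-q)$, and
$$|R^ku(x)-\pi(u)|\le C'e^{-c'k}V(x)\quad\text{whenever }|u|\le V.$$
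The constants $C',c'>0$ depend only on $q,B,\delta$.

*Proof (Hairer and Mattingly, 2011).* Let $\beta=\delta/(2B)$. For $x\ne y$, put $v=V(x)+V(y)$ and $d(x,y)=2+\beta v$. After one maximally coupled step, the expected value of $d$ is at most $2-\delta+\beta qv$ if $v\le M$. It is at most $2+\beta(1+q)v/2$ otherwise. In both cases $d$ contracts by a factor bounded away from one. The transport distance for $d$ is the complete metric $\int(1+\beta V)\,d|\mu-\mu'|$, so Banach's fixed point theorem applies. ∎

### A.3 Convexity

The spectral gap of a law $\pi$ is the largest $\omega$ such that $\omega\operatorname{Var}_\pi u\le\mathbf E_\pi\|\nabla u\|^2$ for all $u$.

**Claim A.5 (Milman, 2011, with Cheeger's inequality).** Let $\pi$ be log-concave. Suppose the $R$-neighborhood of every set of measure at least $1/2$ has measure at least $0.7$. Then $\omega\ge c/R^2$.

**Claim A.6.** Let $f$ be convex and $L$-smooth, let $\eta\le1/L$, and let $F=\mathrm{id}-\eta\nabla f$.

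1. We have $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/L$. Hence $F$ is nonexpansive.
2. We have $2\eta\,(f(Fx)-f(y))\le\|x-y\|^2-\|Fx-y\|^2$ (Durmus et al., 2019, Equation 17).
3. If $\int e^{-f}<\infty$ and $s^2=2\eta$, then (ibid., Theorem 6)
$$\mathrm{KL}\Big(\tfrac1N\textstyle\sum_{t=1}^N\mu_t\,\Big\|\,\pi_f\Big)\le\dfrac{W_2^2(\mu_0,\pi_f)}{2\eta N}+Lp\eta.$$

## B Deferred Proofs

### B.1 The Certificate

**Proof of Lemma 2.2.** Property 1 holds because $G$ is a composition of nonexpansive maps. For property 3, changing the noise from $\mathbf z$ to $\mathbf z'$ moves $Gx$ by at most $s\sum_t\|\mathbf z_t-\mathbf z'_t\|\le r\|\mathbf z-\mathbf z'\|$.

For property 2, put $d=\|x-x'\|/r$. Run a chain $Y$ from $x'$ with noise $\mathbf z_t$, and a chain $X$ from $x$ with noise $\mathbf w_t=\mathbf z_t+\mathbf u_t$. Choose $s\mathbf u_t$ to point from $F(X_{t-1})$ toward $F(Y_{t-1})$, with length
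$$\min\{\|F(Y_{t-1})-F(X_{t-1})\|,\ \|x-x'\|/T\}.$$
By induction, $\|X_t-Y_t\|\le(1-t/T)\|x-x'\|$. Thus $X_T=Y_T$, which has law $K(x',\cdot)$.

The shift $\mathbf u_t$ is determined by $\mathbf w_1,\dots,\mathbf w_{t-1}$ and satisfies $\|\mathbf u_t\|^2\le d^2/T$. So $\mathbf w$ has density $\prod_t\exp(\langle\mathbf u_t,\mathbf w_t\rangle-\|\mathbf u_t\|^2/2)$ with respect to the standard Gaussian. Integrating its square from $t=T$ down to $t=1$ gives at most $e^{d^2}$. Applying the same map to both laws cannot increase $\chi^2$. ∎

**Proof of Lemma 2.1.** Change the two noise blocks by vectors of norms $e_1$ and $e_2$. By Lemma 2.2, $D$ changes by at most $e_1+2e_2$, so it is $\sqrt5$-Lipschitz in the noise. Hence $\hat a=(\frac1m\sum D_i^2)^{1/2}$ is $\sqrt{5/m}$-Lipschitz.

Since $\mathbf E\hat a^2=a(T)^2$, Claim A.2 gives $|\mathbf E\hat a-a(T)|\le\sqrt{5/m}$. It also gives, with probability at least $1-\alpha/2$,
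$$|\hat a-a(T)|\le\sqrt{5/m}\,\big(1+\sqrt{2\log(4/\alpha)}\big)\le0.01.$$
Finally, $|\zeta|\le0.01$ with probability at least $1-\alpha/2$. ∎

For the next two proofs, rescale so that $r=1$ and write $a=a(T)$.

**Proof of Lemma 2.3.** By property 1, both $h$ and $Kh$ are 1-Lipschitz. Also $h\ge0$ and $h(\theta_0)=0$.

*The function $h$ is small along the run.* We have $h(G_1\theta_0)=\mathbf E[D\mid G_1]$, so $\|h(G_1\theta_0)\|_{L^2}\le a$. Since $h$ is 1-Lipschitz, $h(G_2G_1\theta_0)\le h(G_2\theta_0)+D$. The points $G_2\theta_0$ and $G_1\theta_0$ have the same law. Therefore
$$\|h(G_2G_1\theta_0)\|_{L^2}\le2a.\tag{3}$$

*Comparison with an arbitrary start.* Fix $y$. Let $Y'$ be the point on the segment from $G\theta_0$ to $Gy$ at distance $\min\{\Delta(y),1\}$ from $G\theta_0$. Then
$$Kh(Gy)\le(\Delta(y)-1)_++Kh(Y')\le(\Delta(y)-1)_++\sqrt e\,\big(K(h^2)(G\theta_0)\big)^{1/2}.$$
The first step uses that $Kh$ is 1-Lipschitz. The second uses property 2 and Claim A.3 with $d\le1$.

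Now take expectations over $G$. The left side becomes $K^2h(y)$, and the first term on the right becomes $h(y)-\psi(y)$. By Jensen's inequality and (3), the last term has expectation at most $2\sqrt e\,a$. ∎

**Proof of Theorem 2.4.**

*Part (a).* Iterate Lemma 2.3 $N$ times. Since $h\ge0$ and $\psi\le1$,
$$\frac1N\sum_{i=0}^{N-1}K^{2i}\psi(y)\le2\sqrt e\,a+\min\{1,h(y)/N\}.$$
Integrate against $\pi$ and let $N\to\infty$. Stationarity and dominated convergence give $\pi(\psi)\le2\sqrt e\,a$.

Couple runs from $y$ and $\theta_0$ by sharing the first block of noise. Property 2 and Claim A.3, applied to the second block, give
$$\mathrm{TV}\big(K^2(y,\cdot),K^2(\theta_0,\cdot)\big)\le\mathbf E\min\{\Delta(y),1\}=\psi(y).$$
Averaging over $y\sim\pi$ proves (a).

*Part (b).* We apply Claim A.4 to $R=K^2$ and $V=e^{h/4}$. The variable $h(G_2G_1y)$ is $\sqrt2$-Lipschitz in the noise, and $2\sqrt e\,a\le1/4$. Claim A.2 and Lemma 2.3 give
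$$RV(y)\le\exp\!\Big(\tfrac14K^2h(y)+\tfrac1{16}\Big)\le V(y)\exp\!\Big(-\tfrac14\psi(y)+\tfrac18\Big).$$
The variable $\Delta(y)$ is 2-Lipschitz in the noise, so its variance is at most $4$. If $h(y)\ge5$, Chebyshev's inequality gives $\psi(y)\ge3/4$, and so $RV(y)\le e^{-1/16}V(y)$. If $h(y)<5$, then $RV(y)\le e^{11/8}<4$. Thus
$$RV\le e^{-1/16}V+4.$$

Let $M=16/(1-e^{-1/16})$, and suppose $V(x)+V(y)\le M$. Then $\mathbf E\|Gx-Gy\|\le h(x)+h(y)\le8\log M$. With probability at least $1/2$, this distance is at most $d_0=16\log M$. Applying Claim A.3 to the second block gives
$$\mathrm{TV}(R(x,\cdot),R(y,\cdot))\le1-e^{-d_0^2}/4.$$

Claim A.4 now applies with absolute constants. Let $\pi$ be the unique stationary law of $R$. One step of (1) maps $\pi$ to another stationary law of $R$, hence to $\pi$. So $\pi$ is also the unique stationary law of (1). Since $V(\theta_0)=1$, we obtain $\mathrm{TV}(\mu_{2kT},\pi)\le Ce^{-ck}$.

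For 1-Lipschitz $u$, we have $|Ku-Ku(\theta_0)|\le h\le4V$. This shows that $\pi$ has a first moment and that $W_1(\mu_{(2k+1)T},\pi)\le Ce^{-ck}$. Both distances are nonincreasing in $t$, which completes the proof. ∎

### B.2 Measuring the Mixing Time

**Proof of Lemma 2.5.** Let $\hat X_t$ interpolate the iterates, with drift $-\nabla f(\theta_i)$ for $t\in[i\eta,(i+1)\eta)$. Put $g=\nabla f(X_t)-\nabla f(\theta_i)$. By Claim A.6(1),
$$\frac d{dt}\|X_t-\hat X_t\|^2=-2\langle g,X_t-\hat X_t\rangle\le-\frac2L\|g\|^2+2\|g\|\|\hat X_t-\theta_i\|\le\frac L2\|\hat X_t-\theta_i\|^2.$$
With $\Gamma=\sum_{i<N}\mathbf E\|\nabla f(\theta_i)\|^2$, integration gives
$$\mathbf E\|X_{\eta N}-\theta_N\|^2\le\tfrac L2\big(\eta^3\Gamma/3+p\eta^2N\big).\tag{4}$$
Smoothness gives $\eta\Gamma/2\le f(\theta_0)-\mathbf Ef(\theta_N)+Lp\eta N$. Convexity gives
$$f(\theta_0)-\mathbf Ef(\theta_N)\le\eta\sum_{i<N}\langle\nabla f(\theta_0),\mathbf E\nabla f(\theta_i)\rangle\le\eta N\|\nabla f(\theta_0)\|^2+\eta\Gamma/4.$$
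Hence $\Gamma\le4N\Lambda$, and (4) is at most $\eta^2\Lambda N(\frac23\eta\Lambda+\frac12)\le\eta^2\Lambda N$.

Apply this to the runs of lengths $2T$ and $T$, and divide by $r=\sqrt{2\eta T}$. The lag distances differ by at most $(1+1/\sqrt2)\sqrt{\eta\Lambda}$. ∎

Let $\Phi_t$ be the flow of the diffusion. Sending $\eta\to0$ shows that $\Phi_t$ has properties 1 and 2 of Lemma 2.2 with $r=\sqrt{2t}$, because $\chi^2$ is weakly lower semicontinuous. So Theorem 2.4(a) applies to the diffusion. The concentration bounds obtained from property 3 also pass to the limit.

The next lemma is a tool for which we claim no novelty. It rests on the gradient representation of Helffer and Sjöstrand (1994). The bound on vector fields in its proof is a weighted analogue of a result of Guerini and Savo (2004) for convex domains.

**Lemma B.1.** *With $\bar\Phi_t=\int\Phi_t\,d\pi_f$, we have $\mathbf E\int\|\Phi_t(x)-\bar\Phi_t\|^2\,d\pi_f(x)\le pe^{-\omega t}/\omega$.*

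*Proof.* Convolving $f$ with a narrow Gaussian changes $f$ and $\nabla f$ by uniformly small amounts. The density, spectral gap, and flow then converge as the width shrinks, so we may assume $f\in C^\infty$.

Let $H=\nabla^2f$, so $0\preceq H\preceq L\mathbb I$. Let $\mathcal L$ be the generator of the diffusion and $P_t$ its semigroup. The Jacobian $J_t=\nabla\Phi_t$ solves $\dot J_t=-H(X_t)J_t$. By the Feynman–Kac formula, $Q_tw(x)=\mathbf E_x[J_t^\top w(X_t)]$ is the self-adjoint semigroup on $L^2(\pi_f;\mathbb R^p)$ generated by $\mathcal L-H$.

The gradient fields form a closed subspace $\mathcal G$ that contains the constant fields. It is invariant because $Q_t\nabla u=\nabla P_tu$. The spectral theorem gives $\|\nabla P_tu\|\le e^{-\omega t}\|\nabla u\|$, so $H-\mathcal L\succeq\omega$ on $\mathcal G$.

The complement $\mathcal G^\perp$ is also invariant, and its elements have mean zero. The Poincaré inequality and $H\succeq0$ give $H-\mathcal L\succeq\omega$ there too.

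On matrix fields, the semigroup $A\mapsto\mathbf E_x[J_t^\top A(X_t)J_t]$ has the self-adjoint generator $A\mapsto\mathcal LA-HA-AH$. This generator is at most $-\omega$: apply the preceding bound to each column, and use $\operatorname{tr}(A^\top AH)\ge0$. Testing against $A=\mathbb I$ gives
$$\mathbf E\int\|J_t\|_F^2\,d\pi_f\le pe^{-\omega t}.$$
Finally, apply the Poincaré inequality to each coordinate of $\Phi_t$. ∎

**Proof of Lemma 2.6.** Fix any $t_0>t_{\rm mix}$, so that $\mathrm{TV}(\nu_{t_0},\pi_f)\le1/4$. Every 1-Lipschitz function has variance at most $2t_0$ under $\nu_{t_0}$.

*The gap.* Let $\pi_f(A)\ge1/2$ and $u=\operatorname{dist}(\cdot,A)$. Then $\nu_{t_0}(u=0)\ge1/4$, so Chebyshev's inequality gives $\nu_{t_0}(u)\le\sqrt{8t_0}$. A second application gives $\nu_{t_0}(u\ge10\sqrt{t_0})\le1/20$. Thus $\pi_f(u\ge10\sqrt{t_0})\le0.3$, and Claim A.5 gives $\omega\ge c/t_0$.

In the other direction, the Cramér–Rao inequality shows that each coordinate has variance at least $1/L$ under $\pi_f$. Hence $\omega\le L$.

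*Better mixing.* Let $\nu'$ be the normalized minimum of $\nu_{t_0}$ and $\pi_f$. It has density at most $4/3$ with respect to each. The variance bound gives $W_1(\nu',\nu_{t_0})\le\frac43\sqrt{2t_0}\le2\sqrt{t_0}$. By property 2 and the spectral gap,
$$\mathrm{TV}(\nu_{t_0+t},\pi_f)\le\mathrm{TV}(\nu_{t_0}P_t,\nu'P_t)+\mathrm{TV}(\nu'P_t,\pi_f)\le\sqrt{2t_0/t}+e^{-\omega t}.\tag{5}$$

*The lag distance.* Fix a small constant $\delta\le1/8$, and let $t\ge C_\delta t_0\log(2p)$. Halfway through their shared noise, the two runs have laws $\nu_{3t/2}$ and $\nu_{t/2}$. By (5), both are within $\delta$ of $\pi_f$. Both positions are independent of the flow over the remaining time $t/2$.

By Lemma B.1 and Markov's inequality, each run ends within $0.01\sqrt{2t}$ of the mean $\bar\Phi$ of that flow, except with probability
$$\delta+\frac{pe^{-\omega t/2}}{2\cdot10^{-4}\,\omega t}\le2\delta.$$
So the normalized distance $D^\circ$ between the runs exceeds $0.02$ with probability at most $4\delta$.

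In particular, its median is at most $0.02$. It satisfies the bounds of Claim A.2 with $B=\sqrt5$, so $\mathbf E(D^\circ)^4\le C$. By Cauchy–Schwarz, $a^\circ(t)^2\le0.02^2+\sqrt{4\delta C}$. This is at most $0.028^2$ for a small enough absolute constant $\delta$. ∎

**Proof of Theorem 2.7.** With probability at least $1-\alpha$, the conclusion of Lemma 2.1 holds in every round. Work on this event. Lemma 2.5 gives $|a(T)-a^\circ(\eta T)|\le0.002$ for all $T$.

At acceptance, $a(\hat T)\le0.07$. Theorem 2.4(a), applied to the diffusion, gives
$$\mathrm{TV}(\nu_{2\eta\hat T},\pi_f)\le2\sqrt e\cdot0.072<1/4.$$
This proves the lower bound on $\eta\hat T$.

By Lemma 2.6, every $T$ with $\eta T\ge Ct_{\rm mix}\log(2p)$ has $a(T)\le0.03$ and is accepted. The same lemma gives $t_{\rm mix}\ge c/L\ge c\eta$, which handles acceptance in the first round. This proves the upper bound. The gradient count is a geometric sum.

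For the sampler, Theorem 2.4(b) puts the fresh run within $\varepsilon/4$ of the stationary law $\pi$ of the discrete chain. Letting $N\to\infty$ in Claim A.6(3) and using Pinsker's inequality gives $\mathrm{TV}(\pi,\pi_f)\le\sqrt{Lp\eta/2}\le\varepsilon/4$. The excluded event contributes at most $\varepsilon/2$. ∎

### B.3 Confidence Intervals

**Proof of Lemma 3.1.** Fix the noise used in the secret trajectories. Replacing one record changes $F$ by at most $2\eta\gamma/n$ at every point. Since $F$ is nonexpansive, the endpoint of a $t$-step run moves by at most $2\eta\gamma t/n$.

Each $D_i$, and hence their root mean square, therefore moves by at most
$$\frac{6\eta\gamma T}{n\cdot\eta\lambda\sqrt T}=\sqrt{18\rho_T}.$$
By Claim A.1, releasing $\tilde a$ costs $9\rho_T/\nu^2\le m\rho_T$. The $k$ further runs cost $2\rho_T$ each. A public linear tilt changes none of these sensitivities. ∎

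**Proof of Theorem 3.2.**

*Part (a).* If $a(T)>0.07$, the algorithm abstains with probability at least $1-\alpha$. Otherwise, Theorem 2.4 gives a unique stationary law $\pi$ with $\mathrm{TV}(\mu_{2T},\pi)\le1/4$. This law is a Gaussian convolution, so each coordinate has a unique median. Each run lands on a given side of the median with probability at most $3/4$. The interval therefore misses it with probability at most $2(3/4)^k\le\alpha$.

*Part (b).* We treat the upper endpoint, as the lower one is symmetric. Let $g(\theta)=f_S(\theta)-b\theta_j$. As in (a), we may assume that the chain for $g$ has $a(T)\le0.07$. Let $\pi$ be its stationary law.

Recall that $s^2=2\eta\tau$. For any $y$, Claim A.6(2) and smoothness give
$$\mathbf Eg(\theta_{t+1})-g(y)\le\frac{\mathbf E\|\theta_t-y\|^2-\mathbf E\|\theta_{t+1}-y\|^2}{2\eta}+\tau p\,(1+\eta L).$$
Average over $t<N$ and let $N\to\infty$. Since $g$ is Lipschitz and $\mu_t\to\pi$ in $W_1$, we obtain $\pi(g)\le\inf g+2\tau p$.

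By Markov's inequality, the set $\{g\le\inf g+8\tau p\}$ has $\pi$-measure at least $3/4$, and so $\mu_{2T}$-measure at least $1/2$. With probability at least $1-2^{-k}\ge1-\alpha$, some endpoint $x$ lies in this set. For every minimizer $\hat\theta$ of $f_S$, we then have
$$f_S(x)-bx_j\le f_S(\hat\theta)-b\hat\theta_j+8\tau p.$$
Since $f_S(x)\ge f_S(\hat\theta)$, it follows that $\hat\theta_j\le x_j+8\tau p/b\le U+8\tau p/b$. ∎

**Proof of Theorem 3.3.** For (a), apply Lemmas 2.5 and 2.6 to the potential $f_S/\tau$ with step size $\eta\tau$. They give $a(T)\le0.03$, and Lemma 2.1 completes the proof.

For (b), share the noise between the executions on $q$ and on $f_S$. They agree with probability at least $1-\beta$, so it suffices to analyze $q$. With $A=\mathbb I-\eta\Sigma$, the iterates are
$$\theta_t=\hat\theta+A^t(\theta_0-\hat\theta)+\mathbf w_t,\tag{6}$$
where $\mathbf w_t$ is a centered Gaussian with covariance $s^2\sum_{i<t}A^{2i}$. This covariance is at most $s^2t\,\mathbb I$ and at most $2\tau\Sigma^{-1}$.

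The two lagged runs differ by $A^T(\theta_T-\theta_0)$. Hence
$$a(T)\le e^{-\eta T\lambda_{\min}}\big(\|\theta_0-\hat\theta\|/r+\sqrt p\big)\le0.03,$$
and the test accepts with probability at least $1-\alpha$.

The stationary median is $\hat\theta_j$, so the proof of Theorem 3.2(a) gives coverage with probability at least $1-\alpha$. The length bound is a union bound over $k$ Gaussians with a common mean and variance at most $2\tau(\Sigma^{-1})_{jj}$. ∎

**Proof of Corollary 3.4.** We repeat the no-clipping argument of Brown et al. (2024) for our step size. With probability $1-O(\alpha)$, all rows satisfy $\|\mathbf x_i\|^2\le L$, the matrix $\Sigma=\mathbf X^\top\mathbf X/n$ has spectrum in $[1/2,2]$, and $\|\hat\theta\|=O(1+\sigma)$. Our parameters give $\tau=\tilde\Theta(\gamma^2/(n^2\rho))$, so $\tau p\le(1+\sigma)^2$.

By (6), the residual of record $i$ along an unclipped run is
$$\xi_i+\langle A^t\mathbf x_i,\theta^*\rangle-\tfrac1n\mathbf x_i^\top(\mathbb I-A^t)\Sigma^{-1}\mathbf X^\top\xi-\langle\mathbf x_i,\mathbf w_t\rangle.$$
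Given $\mathbf X$, the first, third, and fourth terms are centered Gaussians with variances at most $\sigma^2$, $2\sigma^2L/n$, and $4\tau L$. The vector $A^t\mathbf x_i$ has a rotation-invariant law, and its norm is at most $\sqrt L$ on the event above. So the second term is $\tilde O(\sqrt{L/p})$ with high probability.

A union bound over records and iterates bounds every residual by $\tilde O(1+\sigma)$. No gradient is then clipped. Since $\|\hat\theta\|/r=\tilde O(n)$, Theorem 3.3(b) applies with $\eta T=\tilde\Theta(1)$. ∎

### B.4 Lower Bounds

**Proof of Theorem 4.1.** For a unit vector $v$ with $v_1\ne0$, let $f_v(\theta)=\frac12(\|\theta\|^2-\langle v,\theta\rangle^2)$. For $M\ge1$, the quadratic
$$f_v(\theta)+\frac{(\langle v,\theta\rangle-M)^2}{2M^2}$$
is admissible and has minimizer $Mv$. As $M\to\infty$, the law of its iterates converges in total variation to that for $f_v$, while $|Mv_1|\to\infty$. So on $f_v$ the rule returns an unbounded interval with probability at least $0.9$.

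Now draw $v$ uniformly from the sphere. Form the $N\times p$ matrix with rows $(\theta_t-(1-\eta)\theta_{t-1})/s$, which determines the iterates. Under both $f_v$ and $\|\theta\|^2/2$, this matrix has the form
$$Z(\mathbb I-vv^\top)+\xi v^\top,$$
where $Z$ is standard Gaussian and $Z,\xi,v$ are independent. For $\|\theta\|^2/2$, we have $\mathbf E\|\xi\|^2=N$. For $f_v$, each entry of $\xi$ is a fresh standard Gaussian plus $\eta$ times the sum of the earlier ones in its run. Thus $\mathbf E\|\xi\|^2\le N^2$.

Both matrix laws are invariant under orthogonal maps of $\mathbb R^p$. Their total variation distance therefore equals that of their Gram matrices $W+\xi\xi^\top$. Here $W$ is an $N\times N$ Wishart matrix with $p-1$ degrees of freedom, independent of $\xi$.

Fix $\xi$ and rotate $\mathbb R^N$ so that $\xi$ lies along the last axis. Adding $\xi\xi^\top$ then changes only $W_{NN}$. Given the other entries, $W_{NN}$ is a constant plus a $\chi^2_{p-N}$ variable. That variable has a unimodal density bounded by $1/\sqrt{p-N}$. Hence
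$$\mathrm{TV}(W+\xi\xi^\top,W)\le\|\xi\|^2/\sqrt{p-N}.$$
The two laws of the iterates are therefore within $(N+N^2)/\sqrt{p-N}<0.1$ of each other. ∎

**Proof of Theorem 4.2.** We hide a direction from the oracle, as in lower bounds for estimating diameters (Brieden et al., 1998). Draw $v$ uniformly from the unit sphere of $e_1^\perp$. By concentration on the sphere, there is $\kappa=C\sqrt{\log Q/p}<1/2$ such that, for every fixed $u$,
$$\Pr[\,|\langle u,v\rangle|>\kappa\|u\|\,]\le0.1/Q.$$
Set
$$k=\Big\lfloor\frac1{8\sqrt\rho}\Big\rfloor,\qquad\delta=\frac{k\gamma}{n-k}<\gamma,\qquad w=\frac\delta{8\kappa},\qquad\mathbf b=w\,(e_1+v/\kappa).$$
Define
$$\varphi_v(u)=\tfrac14\|u\|^2+\max\big\{\tfrac14\|u\|^2,\ \langle u,\mathbf b\rangle-4w^2\big\},\qquad\ell_v(\theta)=\max_{\|u\|\le\gamma}\{\langle u,\theta\rangle-\varphi_v(u)\}.$$
Since $\varphi_v$ is $\frac12$-strongly convex, $\ell_v$ is convex, 2-smooth, and $\gamma$-Lipschitz. Let $S_v$ consist of $n$ copies of $\ell_v$.

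*The oracle cannot distinguish $S_v$ from $S_0$.* We always have $\varphi_v(u)\ge\|u\|^2/2$. Equality holds when $|\langle u,v\rangle|\le\kappa\|u\|$, because then
$$\langle u,\mathbf b\rangle\le2w\|u\|\le\|u\|^2/4+4w^2.$$
If $u=\nabla\ell_0(\theta)$ satisfies this condition, it is also the maximizer defining $\ell_v(\theta)$. The two losses then have the same value and gradient at $\theta$. A union bound over the queries made on $S_0$ shows that the two executions agree with probability at least $0.9$.

*A few records move the minimizer.* Form $S'_v$ by replacing $k$ losses in $S_v$ with $-\gamma\langle v,\theta\rangle$. Its minimizers solve $\nabla\ell_v(\theta)=\delta v$, which is equivalent to $\theta\in\partial\varphi_v(\delta v)$. We have
$$\langle\delta v,\mathbf b\rangle-4w^2=\frac{\delta^2}{16\kappa^2}>\frac{\delta^2}4.$$
So the unique minimizer is $\delta v/2+\mathbf b$, whose first coordinate is $w$.

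By Claim A.1 and Pinsker's inequality, the output laws on $S_v$ and $S'_v$ are within $k\sqrt{\rho/2}<0.1$ in total variation. The interval on $S_0$ therefore contains $w$ with probability at least $0.7$. It contains $0$ with probability at least $0.9$, so its length is at least $w$ with probability at least $0.6$. Finally, $k\ge1/(16\sqrt\rho)$ gives the stated bound. ∎
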